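# Where Top-$k$ Selection Gets Stuck: Sharp Global Guarantees for Hybrid Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerankers in Retrieval-Augmented Generation (RAG) and routers in Mixture-of-Experts (MoE) can be trained by sampling $k$ of $m$ items and following a hybrid gradient: a supervised term plus $\lambda$ times a policy term. Existing guarantees for this method bound gradient norms, which also vanish when the selector commits to the wrong items. We ask how far above the best dense mixture training can remain forever. We answer this for selectors with free logits and convex losses of curvature $\kappa$ and range $\Gamma$. With the posterior aggregation weights proposed for RAG, the worst-case gap is $\Theta((1-\lambda)\Gamma+\kappa\log k/k)$, and the upper bound holds almost surely for every pool size and initialization. The gap equals $(1-\lambda)\Gamma$ for linear losses and $\frac{\kappa}{2k}(\log k+O(1))$ for $\lambda=1$. The logarithm is caused by sampling without replacement. With the renormalized softmax weights used in MoE, the worst-case gap is the entire range $\Gamma$ for every $\lambda>0$, and all $\binom mk$ subsets can be traps at once.

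## 1 Introduction

Many language model components combine a few candidates from a large pool. For a fixed input, let $h_1,\dots,h_m\in\mathbb R^d$ be the candidates' outputs. A mixture $q$ in the probability simplex $\Delta$ has loss
$$\Phi(q)=\mathcal L(h(q)),\qquad h(q)=\sum_i q_ih_i .$$
A selector with logits $z$ defines $p=\mathrm{softmax}(z)$. The dense objective is $F(z)=\Phi(p)$, with optimal value $F^*=\min_\Delta\Phi$. Evaluating $F$ requires all $m$ outputs, so Gong, Sun and Li [1] draw a set $I$ of $k$ items from $p$ without replacement, give them weights $q^I$, and train on
$$J(z)=\mathbb E_I\,\Phi(q^I).\tag{1}$$

The gradient of $J$ has a supervised part, which acts through $q^I$, and a policy part, which acts through the law of $I$. Their algorithm multiplies the policy part by $\lambda\in[0,1]$. They use two choices of $q^I$: the posterior law of the first draw for RAG, and a softmax restricted to $I$ for MoE and regression.

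Their convergence theorem bounds $\|\nabla J\|$ and $\|\nabla F\|$, assuming bounded iterates and a logit margin. Such bounds do not say whether good items are selected. For example, $\nabla F$ tends to zero whenever $p$ concentrates on a single item, even the worst one. This leads to our question: **how bad can the selection be at which a hybrid gradient settles?**

Let $\mathcal E$ be the worst-case value of $\liminf_nJ(z^n)-F^*$ along training. For $k\ge2$, curvature $\kappa$ and range $\Gamma\ge\kappa$ (defined in Section 3), we prove the following.

| Weights | Setting | Worst-case gap $\mathcal E$ |
|---|---|---|
| Posterior | $\lambda=1$ | $\frac{\kappa}{2k}(\log k+O(1))$ |
| Posterior | linear loss | $(1-\lambda)\Gamma$ |
| Posterior | general | $\Theta\big((1-\lambda)\Gamma+\kappa\log k/k\big)$ |
| Softmax | $\lambda>0,\ \kappa>0$ | $\Gamma$ |
| Softmax | $\lambda=0$ | at least $\min\{\Gamma,2\kappa\}$ |

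**Contributions.** We show that the posterior surrogate satisfies an approximate first-order convexity inequality at every point, with a sharp leading constant. This gives an almost sure global guarantee for the hybrid update without a margin, compactness or regularization, and an $O(1/\sqrt N)$ rate for a projected version. We construct matching traps, which persist with exact gradients. Finally, we show that under softmax weights the policy term protects a committed set against every outsider, however good the outsider is.

## 2 Related Work

**Top-$k$ selection.** The closest work is [1], from which we take the objective, the algorithm and both weightings. Its bound on $\|\nabla F\|$ has a residual that grows with $m$ and is small only under a large logit margin. It covers general networks, while our results on dynamics concern free logits. ProbMoE [2] is another probabilistic approach to subset routing. The best $k$-sparse mixture is always within $\kappa/(2k)$ of $F^*$ by Maurey's argument [3]. Frank–Wolfe attains the optimal order $\kappa/k$ by searching the whole pool [4]. Our upper bounds are for an algorithm that evaluates only $k$ sampled items per step.

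**Sampling without replacement.** The posterior weights are those of Murthy's estimator [5]. Kool et al. [6] introduced it to gradient estimation and showed that it Rao–Blackwellizes an importance-weighted estimator and a sum-and-sample estimator. Our formulas for the weights in Appendix A.2 restate those facts. We study the landscape obtained by putting this estimator inside a nonlinear loss. Our comparison with independent draws uses the screening coupling found in [7]. Rainforth et al. [8] showed that tighter variational bounds can hurt training through gradient noise. Here the harm comes from local minima.

**Global convergence.** Softmax stochastic gradients reach the optimum for bandits [9, 10], which is the case $k=1$, where $J$ is linear in $p$. Our Lyapunov function is a relative of the reciprocal-probability functions discussed by Walton [11]. Caramanis et al. [12] design regularized solution samplers with benign landscapes, though these may be hard to sample from. Candocia et al. [13] prove global convergence for Gaussian-gated linear experts, and Lin et al. [14] study vanishing gradients in equally weighted particle mixtures. None of these treats (1) for $k\ge2$.

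## 3 Objective and Aggregation Weights

Fix $2\le k<m$. Let $L_1,\dots,L_k$ be successive draws from $p$ without replacement, let $I=\{L_1,\dots,L_k\}$, and let $\pi$ be the law of $I$. We absorb the sampling temperature $\tau>0$ of [1] into $z$. The two weightings are supported on $I$ and given by
$$\text{posterior: }\ q_i^I=a_i^I:=\Pr(L_1=i\mid I),\qquad \text{softmax: }\ q_i^I=\frac{e^{\tau z_i}}{\sum_{j\in I}e^{\tau z_j}}.$$
Posterior weights satisfy $\mathbb Ea^I=p$, so $F\le J$ by Jensen's inequality. With $\ell_I=\Phi(q^I)$, the mean hybrid gradient is
$$G=S+\lambda P,\qquad S=\sum_I\pi(I)\nabla_z\ell_I,\qquad P=\sum_I\ell_I\nabla_z\pi(I).$$

**Assumption 1 (Loss).** The outputs satisfy $\|h_i\|\le R$, after a translation if needed. On their convex hull, $\mathcal L$ is convex with a $\beta$-Lipschitz gradient. Moreover, $\beta R^2\le\kappa$ and $\max_\Delta\Phi-F^*\le\Gamma$.

**Assumption 2 (Updates).** The logits follow $z^{n+1}=z^n-\eta_n\widehat G^n$. Given the past, $\widehat G^n$ has mean $G(z^n)$. Its coordinates sum to zero, and $\|\widehat G^n\|\le\bar G$ for a constant $\bar G$. The positive deterministic step sizes satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

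Assumption 1 covers squared error, and negative log-likelihood with positive likelihoods. By Lemma A.1, Assumption 2 covers exact gradients and the estimator $\nabla\ell_I+\lambda(\ell_I-b)\nabla\log\pi(I)$ of [1], for any bounded baseline $b$ that is independent of $I$ given the past.

For a given weighting and given $k,\lambda,\kappa,\Gamma$, we define $\mathcal E$ as the least number such that
$$\liminf_nJ(z^n)\le F^*+\mathcal E\quad\text{almost surely}$$
for all $m$ and $d$, all instances and updates satisfying the assumptions, and all $z^0$. Trivially, $\mathcal E\le\Gamma$.

We call $p^*\in\Delta$ a **trap** if the following holds for every neighborhood of $p^*$. From some nonempty open set of initial logits, the probability that $p^n=\mathrm{softmax}(z^n)$ stays in the neighborhood forever tends to one as $\sum\eta_n^2\to0$. The **depth** of the trap is $\liminf_{p\to p^*}J-F^*$. Every depth is a lower bound on $\mathcal E$.

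## 4 Global Convergence Guarantees

This section uses posterior weights, and its proofs are in Appendix B. Set
$$\delta_k=\frac{\kappa}{2k}\min\{4\log k+12,\ \log k+49\},\qquad \bar F=F^*+\lambda\delta_k+(1-\lambda)\Gamma.$$

**Theorem 4.1 (Approximate convexity).** Under Assumption 1, for all $z\in\mathbb R^m$ and $u\in\Delta$,
$$\sum_ju_j\frac{G_j(z)}{p_j}\le\lambda\big(\Phi(u)+\delta_k\big)+(1-\lambda)(F^*+\Gamma)-J(z).\tag{2}$$

Thus whenever $J>\bar F$, the mean update raises the logit of some item in an optimal mixture. The inequality is pointwise, so it holds for each input regardless of which network produces the logits. For example, consider a stationary point of the training average of $J$ at which the Jacobian of the training logits has full row rank. There, every input is within $\delta_k$ of its dense optimum for the current outputs.

**Theorem 4.2 (Global convergence).** Under Assumptions 1–2, from every initialization, almost surely
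$$\liminf_nF(z^n)\le\liminf_nJ(z^n)\le\bar F.$$
If $\lambda=1$, then $J(z^n)$ converges almost surely to a limit of at most $F^*+\delta_k$.

**Corollary 4.3 (Rate).** Let $\varepsilon\in(0,1]$, and let $\Pi$ be the Euclidean projection onto $\{p\in\Delta:\min_jp_j\ge\varepsilon/m\}$. Starting in this set, run $p^{n+1}=\Pi(p^n-\eta\,\widehat G^n/p^n)$, with coordinatewise division and $\eta=\sqrt2\,\varepsilon/(\bar Gm\sqrt N)$. Then
$$\frac1N\sum_{n<N}\mathbb EJ(\log p^n)\le\bar F+\varepsilon\Gamma+\frac{\sqrt2\,\bar Gm}{\varepsilon\sqrt N}.$$

For comparison, let $\hat p$ be the empirical law of $k$ independent draws from $p$, and put $J_{\rm iid}=\mathbb E\Phi(\hat p)$.

**Proposition 4.4 (Sampling with replacement).** We have $F\le J\le J_{\rm iid}$ everywhere. Under Assumptions 1–2 with $G=\nabla J_{\rm iid}$, almost surely $\lim_nJ_{\rm iid}(z^n)\le F^*+2\kappa/k$.

The next section shows that the logarithm in $\delta_k$ is necessary. So the tighter surrogate has worse local minima.

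## 5 Traps in Document Selection

We keep the posterior weights, which [1] uses for RAG. Write $H_k=\sum_{i\le k}1/i$. Proofs for this section and the next are in Appendix C.

**Theorem 5.1 (Sharpness).** Let $k\ge2$ and $0\le\kappa\le\Gamma$.

(a) For every $0<g<(1-\lambda)\Gamma$, some instance with a linear loss has a trap of depth $g$.

(b) If $\kappa>0$, some quadratic instance with $m=k+1$ has a trap of depth $\kappa H_k/(2k)$ for every $\lambda>0$. This point remains a boundary local minimum of $J$, with the same depth, for any probability weights $q^I$ supported on $I$ that satisfy $\mathbb Eq^I=p$.

Consequently,
$$\max\Big\{(1-\lambda)\Gamma,\ \frac{\kappa H_k}{2k}\Big\}\le\mathcal E\le(1-\lambda)\Gamma+\lambda\delta_k .$$

In (a), one mediocre item holds most of the mass, and one good item sits among many bad ones. The supervised gradient judges the good item by the bad items that are sampled in its place. Only the policy term sees its own quality. Reducing $\lambda$ therefore has a cost that no amount of training removes. At the values $\lambda\le10^{-3}$ used for RAG in [1], the worst-case gap is almost all of $\Gamma$.

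Part (b) is a coupon collector effect. Suppose $k$ incumbents share nearly all of the mass equally. Collecting them takes about $kH_k$ independent draws, so an outsider with probability $\varepsilon$ enters $I$ with probability about $\varepsilon kH_k$. Each entry evicts an incumbent, at a cost of about $\kappa/(2k^2)$. The outsider is rejected unless its advantage exceeds about $\kappa H_k/(2k)$.

## 6 Traps in Expert Selection

We now use softmax weights, with any $\tau>0$. Call a $k$-set $K$ **irredundant** if $\Phi$ has a unique minimizer $q^*$ among mixtures supported on $K$, and $q^*_i>0$ for all $i\in K$.

**Theorem 6.1 (Entrenchment).** Let $k\ge2$.

(a) If $\lambda>0$, every irredundant set gives a trap $p^*\propto(q^*)^{1/\tau}$ of depth $\Phi(q^*)-F^*$. Moreover, $\mathcal E=\Gamma$ whenever $\kappa>0$.

(b) If $\lambda=0$, then $\mathcal E\ge\min\{\Gamma,2\kappa\}$.

Part (a) places no condition on the items outside $K$. A rare outsider evicts an incumbent when it is sampled, but receives almost no weight. The policy term charges it for the eviction and never observes its quality.

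For an example, take the synthetic regression task of [1] with a single input and orthonormal items. Then $\Phi(q)=\|q-y\|^2$, where $y\in\Delta$ has $k$ positive entries. On any $k$-set $K$, the minimizer is
$$q_i^*=y_i+\frac1k\Big(1-\sum_{j\in K}y_j\Big)>0\qquad(i\in K).$$
So all $\binom mk$ subsets are traps for every $\lambda>0$, and only one of them is correct.

## 7 Conclusion and Limitations

The aggregation weights decide whether hybrid gradients have a global guarantee. Posterior weights with $\lambda=1$ come within a factor $(1+o(1))\log k$ of Maurey's bound, and this factor is sharp. Softmax weights admit gaps that do not shrink with $k$.

Our results on dynamics concern one selection layer with free logits and fixed outputs. For $\lambda<1$, we bound the lower limit of the loss and do not exclude oscillation. The additive constants in $\delta_k$ are not optimized. The traps are worst-case statements over initializations: we do not estimate how often they are reached from uniform logits, and they do not contradict the experiments of [1].

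## A Method

### A.1 Regularity

**Lemma A.1.** For both weightings, the functions $\log\pi(I)$, $\Pr(L_1,\dots,L_k\mid I)$, $q^I$, $\ell_I$ and $J$ have bounded Lipschitz gradients in $z$. They are invariant under adding a constant to all logits, so their gradients sum to zero.

*Proof.* The log-probability of an ordered list is a sum of $k$ log-softmax terms. It is shift invariant and has bounded first and second derivatives. Taking the log-sum-exp or the softmax over the orderings of $I$ preserves these properties. This covers $\log\pi(I)$, the conditional probabilities and both weightings. Composing with $\Phi$ and summing covers $\ell_I$ and $J$. ∎

### A.2 Exponential Clocks

All quantities are scale-invariant functions of $w=e^z$. We write $\partial_j=\partial/\partial w_j$ and always evaluate at $w=p$, so that $\partial_j=p_j^{-1}\partial/\partial z_j$.

Give item $i$ an independent exponential clock $T_i$ of rate $w_i$. The clocks ring in the order $L_1,L_2,\dots$. Given this order, the waits between rings are independent exponentials, each with rate equal to the total weight of the items that have not yet rung. Put
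$$A=\{L_1,\dots,L_{k-1}\},\qquad l=L_k,\qquad T=T_l,\qquad T_{\min}=T_{L_1}.$$
For a nonempty proper subset $B\subset[m]$, define
$$r_B=\sum_{j\notin B}w_j,\qquad f_B(t)=e^{-r_Bt}\prod_{i\in B}(1-e^{-w_it}).$$
Thus $f_B(t)$ is the probability that exactly the clocks in $B$ have rung by time $t$. Let $\langle\cdot\rangle_B$ and $\mathrm{Cov}_B$ refer to the density proportional to $f_B$ on $(0,\infty)$. Finally, let
$$\varphi_i(t)=\frac{w_i}{e^{w_it}-1},\qquad\psi_i(t)=\varphi_i(t)+w_i=\frac{w_i}{1-e^{-w_it}}.$$
Both decrease in $t$. For fixed $t$, $\varphi_i$ decreases in $w_i$ and $\psi_i$ increases in $w_i$. Also,
$$w_if_{I\setminus i}=\varphi_if_I\qquad(i\in I).\tag{3}$$
We repeatedly use Chebyshev's association inequality: similarly ordered functions have nonnegative covariance.

**Lemma A.2.** Let $a^B$ be the law of $L_1$ given that the first $|B|$ draws form $B$, and put $\mu=\langle t\rangle_A$. Then:

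(a) $a_i^B=\langle\psi_i\rangle_B/\sum_jw_j$ for $i\in B$, also for unnormalized $w$.

(b) $\mu=\mathbb E[T\mid A,l]\ge k$, and $\Pr(l=i\mid I)=\langle\varphi_i\rangle_I/r_I$ for $i\in I$.

(c) $\mathbb E[(T-T_{\min})\mathbf 1_{L_1=i}\mid A,l]=\langle t\psi_i\rangle_A$ for $i\in A$. These numbers sum to $\mu-1$.

*Proof.* The first $|B|$ draws form $B$ with probability $r_B\int f_B$. Given $L_1=i$, memorylessness restarts the other clocks, and this probability becomes $r_B\int f_B/(1-e^{-w_it})$. Bayes' rule gives (a).

The joint density of $(A,l,T)$ is $w_lf_A(t)=\varphi_l(t)f_I(t)$. This gives the identities in (b). We have $\mu\ge k$ because each of the $k$ waits has mean at least one.

Restarting after the first ring shows that the joint density of $(L_1=i,A,l,T-T_{\min})$ is $w_l\psi_i(t)f_A(t)$. This gives (c), since $T_{\min}$ has mean one and is independent of the order. ∎

### A.3 Gradient Derivation

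Let $I^j=I$ if $j\in A$, and $I^j=A\cup\{j\}$ otherwise.

**Lemma A.3 (Insertion).** For any function $\Psi$ that does not depend on $w$,
$$\partial_j\mathbb E\Psi(L_1,I)=\mathbb E\big[\Psi(j,I^j)-\Psi(L_1,I)\big]+\mathbb E\big[(T-T_{\min})\big(\Psi(L_1,I^j)-\Psi(L_1,I)\big)\big].$$
In particular, for both weightings,
$$P_j/p_j=\mathbb E\big[T(\ell_{I^j}-\ell_I)\big].\tag{4}$$

*Proof.* Raise $w_j$ by $\epsilon$ by giving $j$ a second clock of rate $\epsilon$ and using the earlier of its two rings. If the new clock rings before $T_{\min}$, the pair $(L_1,I)$ becomes $(j,I^j)$. If it rings between $T_{\min}$ and $T$, the pair becomes $(L_1,I^j)$. Otherwise the pair is unchanged.

Divide by $\epsilon$ and apply dominated convergence, using $\mathbb ET<\infty$. The factor $T_{\min}$ in the first term averages to one. For (4), take $\Psi(i,I)=\ell_I$, frozen at the current $w$. ∎

For posterior weights, let $\Lambda_I(u)=\Phi(a^I)+\nabla\Phi(a^I)\cdot(u-a^I)$ be the tangent plane at $a^I$. Let $e_j$ be the $j$th vertex of $\Delta$. By Lemma A.2(c),
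$$c^j:=\frac1\mu\Big(e_j+\sum_{i\in A}\langle t\psi_i\rangle_A\,e_i\Big)\in\Delta.$$

**Lemma A.4 (Full gradient).** For posterior weights,
$$\partial_jJ=\mathbb E\Lambda_I(e_j)-J+\mathbb E\big[\mu\,(\Lambda_{I^j}(c^j)-\Lambda_I(c^j))\big].$$

*Proof.* Since $\sum_ia_i^I=1$ and $\sum_i\partial_ja_i^I=0$, the product rule gives
$$\partial_j\big(\pi(I)\Phi(a^I)\big)=\sum_i\Lambda_I(e_i)\,\partial_j\big(\pi(I)a_i^I\big).$$
Here $\pi(I)a_i^I=\Pr(L_1=i,I)$. Apply Lemma A.3 to the frozen function $\Psi(i,I)=\Lambda_I(e_i)$, whose mean is $J$. By Lemma A.2(c),
$$\partial_jJ=\mathbb E\Lambda_{I^j}(e_j)-J+\mathbb E\sum_{i\in A}\langle t\psi_i\rangle_A\big(\Lambda_{I^j}(e_i)-\Lambda_I(e_i)\big).$$
Add and subtract $\mathbb E\Lambda_I(e_j)$, and use that tangent planes are affine. ∎

**Lemma A.5 (Supervised gradient).** There are probability vectors $v^{I,j}$ supported on $I$ with $\partial_ja^I=v^{I,j}-a^I$. Hence, for posterior weights,
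$$S_j/p_j=\mathbb E\Lambda_I(v^{I,j})-J.$$
For $i\ne j$, we also have $v_i^{I,j}\le(k+1)\Pr(l=i\mid I)$.

*Proof.* For $i\in I$, put $v_i=\partial_j\langle\psi_i\rangle_I$. Lemma A.2(a) gives $\sum_iv_i=1$ and $\partial_ja^I=v-a^I$. Differentiating under the integral,
$$v_i=\langle\partial_j\psi_i\rangle_I+\mathrm{Cov}_I(\varphi_i,\chi),\qquad\chi(t)=\partial_j\log f_I(t)=\begin{cases}-t,&j\notin I,\\ t/(e^{w_jt}-1),&j\in I.\end{cases}$$
Both $\varphi_i$ and $\chi$ decrease in $t$, and $\partial_j\psi_i\ge0$. Thus $v_i\ge0$.

For $i\ne j$, the first term vanishes. Since $\chi(0)-t\le\chi(t)\le\chi(0)$, the covariance is at most $\langle\varphi_i\rangle_I\langle t\rangle_I$. Here $\langle t\rangle_I$ is the mean time of ring $k+1$ given $I$, which is at most $(k+1)/r_I$. Lemma A.2(b) finishes the proof. ∎

## B Convergence Analysis

### B.1 Lemmas

Let $\alpha=a_l^I\ge w_l$ be the weight of the last item drawn. Let $x=h(a^A-a^I)$, so that $-x$ is the change in the prediction caused by that draw.

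**Lemma B.1 (Stability).** We have $\alpha\le w_l+1/\mu$ and
$$\|x\|\le2R\alpha,\qquad\|h(c^j-a^I)\|\le2R\alpha,\qquad\|h(c^j-a^A)\|\le2R/\mu.$$

*Proof.* We have $f_I=(e^{w_lt}-1)f_A$. Therefore
$$\alpha=w_l+\frac{w_l}{\langle e^{w_lt}-1\rangle_A}\le w_l+\frac1\mu.\tag{5}$$
The factor $e^{w_lt}-1$ is the product of the increasing functions $t$ and $(e^{w_lt}-1)/t$. Reweighting by each of them lowers the mean of $\psi_i$, so
$$a_i^I\le\langle t\psi_i\rangle_A/\mu\le a_i^A\qquad(i\in A).$$
It follows that the positive parts of $a^I-a^A$ and $a^I-c^j$ have mass at most $\alpha$. The positive part of $c^j-a^A$ has mass at most $1/\mu$. Finally, $\|h(q-q')\|\le2R\sum_i(q_i-q_i')_+$ for all $q,q'\in\Delta$. ∎

**Lemma B.2 (The last draw).**
$$\mathbb E\alpha\le\frac1k,\qquad\mathbb E\big[w_l(\mu w_l-\log k)_+\big]\le\frac1k,\qquad\mathbb E[\mu\alpha^2]\le\frac{\log k+3}k.$$

*Proof.* Given $I$, the sequences $\langle\varphi_i\rangle_I/r_I$ and $\langle\psi_i\rangle_I$ are oppositely ordered, and each sums to one. Their inner product $\mathbb E[\alpha\mid I]$ is therefore at most $1/k$.

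By Lemma A.2(b) and Jensen's inequality, the second expectation is at most
$$\mathbb E\big[w_l(w_lT_l-\log k)_+\big]\le\sum_iw_i\,\mathbb E(w_iT_i-\log k)_+=\frac1k,$$
because each $w_iT_i$ is a standard exponential.

These two bounds give $\mathbb E[\mu w_l^2]\le(\log k+1)/k$. Applying (5) twice gives $\mu\alpha^2\le\alpha+w_l+\mu w_l^2$, which proves the last claim. ∎

The next two lemmas supply the sharp constant. Put $\rho=\langle\psi_l\rangle_A=w_l+\langle\varphi_l\rangle_A$.

**Lemma B.3 (Contraction).** We have $\rho\ge\alpha$ and $\mathbb E[\|x\|^2/\rho]\le R^2/(k-1)$.

*Proof.* Fix $I$. For $i,i'\in I$, set
$$b_i=\langle\varphi_i\rangle_I,\qquad C_{ii'}=\mathrm{Cov}_I(\varphi_i,\varphi_{i'}),\qquad d_i=\sum_{i'}C_{ii'},\qquad D=\mathrm{diag}(d_i).$$
The covariances are finite because $\varphi_i\le1/t$ and $f_I=O(t^2)$ at zero. The matrix $C$ is positive semidefinite, with nonnegative entries and a positive diagonal. Hence $D-C$ is a graph Laplacian, and $0\preceq D-C\preceq D$.

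By (3), $\langle\psi_{i'}\rangle_{I\setminus i}-a_{i'}^I=C_{ii'}/b_i$. On the event $l=i$, these differences sum to $\alpha$ over $i'\ne i$, and the one with $i'=i$ equals $\rho-\alpha$. On that event, therefore,
$$\rho=\frac{d_i}{b_i}\ge\alpha,\qquad x=-\frac1{b_i}\sum_{i'}(D-C)_{ii'}h_{i'}.$$
The event has conditional probability $b_i/r_I$. Since $D^{-1/2}(D-C)D^{-1/2}$ has operator norm at most one,
$$\mathbb E\Big[\frac{\|x\|^2}\rho\,\Big|\,I\Big]=\frac1{r_I}\sum_i\frac1{d_i}\Big\|\sum_{i'}(D-C)_{ii'}h_{i'}\Big\|^2\le\frac1{r_I}\sum_id_i\|h_i\|^2\le\frac{R^2}{r_I}\sum_id_i.$$

It remains to bound $\sum_id_i$. By (3), $d_i=b_i\langle\psi_i\rangle_{I\setminus i}=\langle\varphi_i\psi_i\rangle_I$. For each $t$, the sequences $\varphi_i(t)$ and $\psi_i(t)$ are oppositely ordered, so
$$k\sum_id_i\le\Big\langle\sum_i\varphi_i\sum_{i'}\psi_{i'}\Big\rangle_I=r_I+\sum_{i,i'}C_{ii'}=r_I+\sum_id_i.$$
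Thus $\sum_id_i\le r_I/(k-1)$. ∎

**Lemma B.4 (Early rings).** If $k\ge6$, then $\mu w_l\langle\varphi_l\rangle_A\le8/k$.

*Proof.* Since $e^s-1\ge s^2$ for $s\ge0$, we have $w_l\varphi_l\le t^{-2}$. Let $\nu$ be the density proportional to $f_A$. It is log-concave, so its hazard rate $\theta(t)$ is nondecreasing. This gives $\mu\le t+1/\theta(t)$, and hence
$$\nu(t)\le\theta(t)\le2/\mu\qquad(t\le\mu/2).$$
For $t\le k/2$, the bound $t\psi_i\ge1$ gives
$$t(\log\nu)'(t)=\sum_{i\in A}t\psi_i(t)-t\ge k-1-t\ge2.$$
As $k\le\mu$, it follows that $\nu(t)\le(2/\mu)(2t/k)^2$ on this interval. Splitting the integral at $k/2$ and $\mu/2$,
$$\mu\langle t^{-2}\rangle_A\le\frac4k+\Big(\frac4k-\frac4\mu\Big)+\frac4\mu=\frac8k.\qquad∎$$

### B.2 Proof of Theorem 4.1

Put $Z=\mathbb E[\mu\|h(c^j-a^I)\|^2]$. Convexity and smoothness give
$$\Lambda_{I^j}(c^j)\le\Phi(c^j)\le\Lambda_I(c^j)+\tfrac\beta2\|h(c^j-a^I)\|^2.$$
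By Lemma A.4,
$$\partial_jJ\le\mathbb E\Lambda_I(e_j)-J+\beta Z/2.\tag{6}$$
Lemmas B.1 and B.2 give $Z\le R^2(4\log k+12)/k$. We next show that $Z\le R^2(\log k+49)/k$. For $k\le5$ this follows from the first bound, so let $k\ge6$.

Factoring a difference of squares and using Lemma B.1,
$$\mu\|h(c^j-a^I)\|^2\le\mu\|x\|^2+8R^2\alpha.$$
Let $Y=\|x\|^2/(\alpha\rho)$. Then $Y\le4R^2$ and $w_lY\le\|x\|^2/\rho$. Using (5) and $\rho=w_l+\langle\varphi_l\rangle_A$,
$$\begin{aligned}\mu\|x\|^2&\le(1+\mu w_l)\frac{\|x\|^2}{\alpha}\\
&\le4R^2\alpha+\mu w_l\cdot w_lY+\mu w_l\langle\varphi_l\rangle_AY\\
&\le4R^2\alpha+\log k\,\frac{\|x\|^2}\rho+4R^2w_l(\mu w_l-\log k)_++4R^2\mu w_l\langle\varphi_l\rangle_A.\end{aligned}$$
Taking expectations with Lemmas B.2–B.4,
$$Z\le R^2\Big(\frac{\log k}{k-1}+\frac{8+4+4+32}k\Big)\le R^2\,\frac{\log k+49}k.$$

Thus $\beta Z/2\le\delta_k$ for every $j$. Averaging (6) with weights $u_j$ and using $\Lambda_I(u)\le\Phi(u)$ gives
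$$\sum_ju_j\partial_jJ\le\Phi(u)+\delta_k-J.$$
Lemma A.5 and $\Lambda_I\le\Phi$ give $S_j/p_j\le F^*+\Gamma-J$. Since $G=\lambda\nabla J+(1-\lambda)S$, inequality (2) follows. ∎

### B.3 Proofs of Theorem 4.2 and Corollary 4.3

We use the Robbins–Siegmund theorem [15]. Suppose nonnegative adapted sequences satisfy
$$\mathbb E_nV_{n+1}\le(1+\epsilon_n)V_n+X_n-Y_n,\qquad\textstyle\sum\epsilon_n<\infty,$$
where $\mathbb E_n$ conditions on the past. Then, almost surely on $\{\sum X_n<\infty\}$, $V_n$ has a finite limit and $\sum Y_n<\infty$.

*Proof of Theorem 4.2.* Put $W_n=\sum_je^{z_j^n}$ and $V_n^u=\sum_ju_je^{-z_j^n}$. The updates are bounded, so $e^{\eta_n\widehat G_j^n}\le1+\eta_n\widehat G^n_j+c\eta_n^2$ for a constant $c$. Since $e^{-z_j^n}=1/(W_np_j^n)$,
$$\mathbb E_nV^u_{n+1}\le(1+c\eta_n^2)V^u_n+\frac{\eta_n}{W_n}\sum_ju_j\frac{G_j(z^n)}{p_j^n}.\tag{7}$$

Work on the event $\liminf J(z^n)>\bar F$. First let $u$ minimize $\Phi$. By (2), the last sum in (7) is at most $\bar F-J(z^n)$. This quantity is eventually below a negative constant, and in particular is positive only finitely often. Robbins–Siegmund gives $\sum\eta_n/W_n<\infty$.

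Next take $u=e_j$. The last sum in (7) is at most $\Gamma+\delta_k$, so Robbins–Siegmund shows that $e^{-z_j^n}$ is bounded. Thus all logits are bounded below. Their sum is conserved, so they are also bounded above. Then $W_n$ is bounded, which forces $\sum\eta_n<\infty$, a contradiction. The event therefore has probability zero.

For $\lambda=1$, Lemma A.1 gives $\mathbb E_nJ(z^{n+1})\le J(z^n)+O(\eta_n^2)$. Robbins–Siegmund applied to $J-F^*$ shows that the limit exists. ∎

*Proof of Corollary 4.3.* We follow the standard projected gradient argument [16]. Let $u$ mix a minimizer of $\Phi$ with the uniform law, in proportions $1-\varepsilon$ and $\varepsilon$. Then $u$ is feasible and $\Phi(u)\le F^*+\varepsilon\Gamma$. Since $\sum_jG_j=0$, inequality (2) gives
$$(G/p)\cdot(p-u)\ge J-\bar F-\varepsilon\Gamma.$$
Projection is nonexpansive, so
$$\mathbb E_n\|p^{n+1}-u\|^2\le\|p^n-u\|^2-2\eta\big(J(\log p^n)-\bar F-\varepsilon\Gamma\big)+\eta^2(\bar Gm/\varepsilon)^2.$$
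Sum over $n<N$, use $\|p^0-u\|^2\le2$, and substitute $\eta$. ∎

### B.4 Proof of Proposition 4.4

Let $X_1,X_2,\dots$ be independent draws from $p$. Take $I$ to be their first $k$ distinct values, and $\hat p$ to be the empirical law of the first $k$ draws. Permuting those $k$ draws does not change $I$. Hence $\mathbb E[\hat p\mid I]=\mathbb E[e_{X_1}\mid I]=a^I$, and Jensen's inequality gives $J\le J_{\rm iid}$.

Differentiating the product law, and then using smoothness and exchangeability,
$$\partial_jJ_{\rm iid}=k\,\mathbb E\Big[\Phi\Big(\hat p+\frac{e_j-e_{X_1}}k\Big)-\Phi(\hat p)\Big]\le\mathbb E\big[\nabla\Phi(\hat p)\cdot(e_j-\hat p)\big]+\frac{2\kappa}k.$$
By convexity, $J_{\rm iid}$ satisfies (2) with $\lambda=1$ and $2\kappa/k$ in place of $\delta_k$. It is a polynomial in $p$, so its gradient in $z$ is Lipschitz. The proof of Theorem 4.2 now applies. ∎

## C Trap Constructions

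### C.1 Lemmas

**Lemma C.1 (Confinement).** Let $\mathcal U$ be a finite family of functions with Lipschitz gradients. Suppose these gradients are bounded on $\mathcal R=\{z:U(z)\le0\text{ for all }U\in\mathcal U\}$. Suppose also that, for some $\zeta>0$ and each $U\in\mathcal U$,
$$\nabla U(z)\cdot G(z)\ge0\qquad\text{whenever }z\in\mathcal R\text{ and }U(z)\ge-\zeta.$$
If $U(z^0)<-\zeta$ for all $U$, then the iterates stay in $\mathcal R$ forever with probability tending to one as $\Sigma=\sum\eta_n^2\to0$.

*Proof.* Before the first exit,
$$U(z^{n+1})\le U(z^n)-\eta_n\nabla U(z^n)\cdot G(z^n)+Y_n+O(\eta_n^2),$$
where the $Y_n=O(\eta_n)$ are martingale differences. Set them to zero after the exit. By the martingale maximal inequality, with probability $1-O(\Sigma)$ every sum of consecutive $Y_n$ is at most $\zeta/2$, for every $U$.

On this event, suppose the first exit occurs at time $n$, with $U(z^n)>0$. Let $n'<n$ be the last time at which $U<-\zeta$. The step from $n'$ raises $U$ by at most $O(\sqrt\Sigma)$. In each later step before the exit, the drift term is nonpositive. Thus $U(z^n)\le-\zeta/2+O(\sqrt\Sigma)$, a contradiction for small $\Sigma$. ∎

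**Lemma C.2 (Committed sets).** Let $K$ be irredundant with minimizer $q^*$, and let $p^*\propto(q^*)^{1/\tau}$, taking $\tau=1$ for posterior weights. If $\liminf_{p\to p^*}G_j/p_j>0$ for all $j\notin K$, then $p^*$ is a trap of depth $\Phi(q^*)-F^*$.

*Proof.* Put $Q(z)=\Phi(\mathrm{softmax}(\tau z_K))-\Phi(q^*)$. For small $\epsilon$, the condition $Q\le\epsilon$ confines $z_K$, modulo shifts, to a compact set. This set shrinks to the minimizer as $\epsilon\to0$. By convexity of $\Phi$, the gradient $\nabla Q$ vanishes only where $Q=0$. So $\|\nabla Q\|$ is bounded away from zero on $\{\epsilon/2\le Q\le\epsilon\}$.

We claim that $G-\nabla Q\to0$ uniformly on $\{Q\le\epsilon\}$ as $r_K\to0$. First, $\pi(K)\to1$. Since $P=\sum_{I\ne K}\pi(I)(\ell_I-\ell_K)\nabla\log\pi(I)$, Lemma A.1 gives $P\to0$ and $S-\nabla\ell_K\to0$. For softmax weights, $\nabla\ell_K=\nabla Q$. For posterior weights, Lemma A.2 gives
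$$a_i^K=(1-r_K)\,\mathrm{softmax}(z_K)_i+r_K\Pr(l=i\mid I=K).$$
Because $\nabla_zr_K=O(r_K)$, the difference $a^K-\mathrm{softmax}(z_K)$ and its gradient are $O(r_K)$. This proves the claim.

Apply Lemma C.1 with $\zeta=\epsilon/2$ and the functions
$$U_0=Q-\epsilon,\qquad U_j=z_j-\frac1k\sum_{i\in K}z_i+M\quad(j\notin K).$$
Take $\epsilon$ small and then $M$ large. The region $\mathcal R$ then maps into any prescribed neighborhood of $p^*$, and $G_j>0$ on $\mathcal R$ for all $j\notin K$. The claim gives the drift condition for $U_0$. As the coordinates of $G$ sum to zero,
$$\nabla U_j\cdot G=G_j+\frac1k\sum_{j'\notin K}G_{j'}>0.$$
The admissible initial logits form a nonempty open set. Finally, $J\to\Phi(q^*)$ as $p\to p^*$. ∎

We will twice use the following **simplex instance**. Let $m=k+1$, and let $\xi_1,\dots,\xi_k$ be unit vectors with pairwise inner products $-1/(k-1)$, so that they sum to zero. Take $h_i=(\xi_i,0)$ for $i\le k$, $h_m=(0,1)$, and $\mathcal L(\xi,s)=\frac\kappa2\|\xi\|^2-gs$ with $\kappa,g>0$. Then
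$$\Phi(q)=\frac\kappa2\Big\|\sum_{i\le k}q_i\xi_i\Big\|^2-gq_m.\tag{8}$$
This instance has curvature $\kappa$, optimum $-g$ and range $g+\kappa/2$. The set $K=[k]$ is irredundant, with $q^*$ uniform on $K$ and $\Phi(q^*)=0$.

In any instance, near a point $p^*$ whose support is a $k$-set $K$, the variable $T\le\max_{i\in K}T_i$ is bounded in $L^2$. Hence the event $I\ne K$ contributes $o(1)$ to (4) as $p\to p^*$.

### C.2 Proof of Theorem 5.1

**Part (a).** Let $\Phi$ be linear, with
$$\Phi(e_1)=0,\qquad\Phi(e_2)=-g,\qquad\Phi(e_i)=\Gamma-g\quad(i\ge3).$$
Put $2\gamma=(1-\lambda)\Gamma-g>0$. Here $J=\Phi(p)$, so Lemma A.5 gives
$$G_j/p_j=\lambda\Phi(e_j)+(1-\lambda)\mathbb E\Phi(v^{I,j})-\Phi(p)\le\Gamma.$$
For $j\ne1$, the same lemma gives
$$\mathbb Ev_1^{I,j}\le(k+1)\Pr(l=1)\le(k+1)(1-p_1),\qquad\mathbb Ev_2^{I,j}\le\Pr(2\in I).$$
Also $\Phi(v)\ge\Gamma-g-\Gamma(v_1+v_2)$ and $\Phi(p)\le\Gamma(1-p_1)$. Combining these bounds,
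$$G_j/p_j\ge2\gamma-\Gamma\big[(k+2)(1-p_1)+\Pr(2\in I)\big]\qquad(j\ne1).\tag{9}$$

Apply Lemma C.1 with $\zeta=1$ and the functions
$$U_j=z_j-z_1+M\quad(j\ge2),\qquad U_i'=z_2-z_i-\log(e\Gamma/\gamma)\quad(i\ge3).$$
On $\mathcal R$, each draw picks item 2 with conditional probability at most $e\Gamma/(\gamma(m-k-1))$. Fix $m$ so large that $\Gamma\Pr(2\in I)\le\gamma/2$ there.

For all large $M$, (9) then gives $G_j\ge\gamma p_j$ on $\mathcal R$ for every $j\ge2$. Hence $G_1<0$ and $\nabla U_j\cdot G>0$. If $U_i'\ge-1$, then $G_2\ge\gamma p_2\ge\Gamma p_i\ge G_i$, which is the drift condition for $U_i'$. So $e_1$ is a trap of depth $g$.

**Part (b).** Use (8) with $g=\kappa H_k/(2k)$. Its range is at most $\kappa\le\Gamma$. Let $p\to q^*$, and put $\mu_*=kH_k$, the mean of the maximum of $k$ independent exponentials of rate $1/k$.

For $A=K\setminus\{i\}$, we have $\langle t\rangle_A\to\mu_*$. By (5), the weight of $m$ in $a^{A\cup\{m\}}$ tends to $1/\mu_*$. Each other weight equals $\langle\psi_{i'}(e^{w_mt}-1)\rangle_A/\langle e^{w_mt}-1\rangle_A$. These weights converge by dominated convergence, and their limits are equal by symmetry. Thus
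$$\ell_{A\cup\{m\}}\to\frac\kappa2\Big(\frac{1-1/\mu_*}{k-1}\Big)^2-\frac g{\mu_*},\qquad\ell_K\to0.$$
By (4),
$$P_m/p_m\to g_k-g,\qquad g_k:=\frac{\kappa(\mu_*-1)^2}{2\mu_*(k-1)^2}.$$
We have $g_k>g$ because $\mu_*-1>(k-1)H_k$.

Lemma A.5 gives $S_m/p_m\to0$, since $\pi(K)\to1$ and the tangent plane at $q^*$ vanishes on mixtures supported on $K$. Lemma C.2 now gives the trap for every $\lambda>0$.

Next consider any weights with $\mathbb Eq^I=p$. If $m\in I$, some $i\in K$ is missing from $I$. Taking the inner product with $\xi_i$ shows that
$$\Big\|\sum_{i'\le k}q^I_{i'}\xi_{i'}\Big\|\ge\frac{1-q_m^I}{k-1}.$$
Let $\pi_m=\Pr(m\in I)=\mathbb E[1-e^{-p_m\max_{i\in K}T_i}]$, so that $\pi_m/p_m\to\mu_*$. Unbiasedness gives $\mathbb E[\mathbf 1_{m\in I}(1-q_m^I)]=\pi_m-p_m$. By Cauchy–Schwarz,
$$J\ge\frac{\kappa(\pi_m-p_m)^2}{2(k-1)^2\pi_m}-gp_m=(g_k-g+o(1))\,p_m,$$
which is positive near $q^*$. Unbiasedness and $\pi(K)\to1$ also force $q^K\to q^*$, so $J\to0$. Hence $q^*$ is a boundary local minimum of depth $g$.

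The bounds on $\mathcal E$ follow from (a), (b) and Theorem 4.2. For $\lambda=0$, part (a) already gives $\mathcal E=\Gamma$. ∎

### C.3 Proof of Theorem 6.1

**Part (a).** Fix $j\notin K$ and let $p\to p^*$. On the event $I=K$, the weights $q^{I^j}$ converge to a mixture supported on $K\setminus\{l\}$. This mixture differs from $q^*$, so its loss is strictly larger. There are finitely many choices of $l$, and $\mathbb E[T\mid I=K]\ge k$. Thus (4) gives $\liminf P_j/p_j>0$.

The supervised term is
$$S_j=\tau\sum_{I\ni j}\pi(I)\,q_j^I\,\nabla\Phi(q^I)\cdot(e_j-q^I).$$
At each of the $k$ draws, some item of $K$ is still available. Hence $\pi(I)=O(\prod_{i\in I}p_i)$ near $p^*$. If $I$ meets $K$, then $\pi(I)=O(p_j)$ and $q_j^I\to0$. Otherwise $I$ contains a second outsider, and $\pi(I)=o(p_j)$. Therefore $S_j=o(p_j)$, and Lemma C.2 applies for every $\lambda>0$.

To obtain $\mathcal E=\Gamma$, use (8) with a small curvature $\kappa'\le\kappa$ and $g=\Gamma-\kappa'/2$, and let $\kappa'\to0$.

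**Part (b).** Put $\Gamma'=\min\{\Gamma,2\kappa\}$, which we may assume is positive, and fix $y\in(1/2,1)$. Take $h_1=1$, $h_i=-1$ for $i\ge2$, and $\mathcal L(s)=\frac{\Gamma'}4(s-2y+1)^2$. Then $\Phi(q)=\Gamma'(q_1-y)^2$ satisfies Assumption 1, and $F^*=0$.

Define $z^*$ by $e^{\tau z_1^*}=(k-1)y/(1-y)$ and $z_i^*=0$ for $i\ge2$. At $z^*$, every set containing item 1 has $q_1^I=y$. Every other set has the constant loss $\Gamma'y^2$. So $G=S$ vanishes at $z^*$, and its Jacobian there is
$$2\Gamma'\sum_{I\ni1}\pi(I)\,\nabla q_1^I(\nabla q_1^I)^\top,\qquad\nabla q_1^I=\tau y(1-y)\Big(e_1-\frac1{k-1}\sum_{i\in I\setminus1}e_i\Big).$$

Since $m>k$, comparing sets that differ in one item shows that the kernel consists of the constant vectors. The Jacobian is therefore positive definite on their orthogonal complement. For small $\epsilon$, Lemma C.1 applies to $U=\mathrm{dist}(z,z^*+\mathbb R\mathbf 1)^2-\epsilon$ with $\zeta=\epsilon/2$.

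Thus $\mathrm{softmax}(z^*)$ is a trap. Its depth is
$$\Gamma'y^2\Pr(1\notin I)\ge\Gamma'y^2\Big(1-\frac{ke^{z_1^*}}{m-k}\Big).$$
Let $m\to\infty$ and then $y\to1$. ∎
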